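# Model Checking LTL under Synchronous Team Semantics on Markov Chains Is Decidable up to Any Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LTL under synchronous team semantics on finite Markov chains. The *value* of a formula is the supremum of the probabilities of the subteams that satisfy it. We prove that comparing the value with a threshold, up to a given positive tolerance, is NEXPTIME-complete. Splitjunctions are unrestricted, and dependence atoms and Boolean disjunction are allowed. The proof shows that every satisfying team is contained, up to arbitrarily small probability, in a regular satisfying team that needs only regular splits. Whether the value is exactly 1 is undecidable. For finite sets of first-order definable generalised atoms we obtain a dichotomy: the approximate problem is NEXPTIME-complete if all atoms are downward closed, and undecidable otherwise. For HyperLTL it is undecidable already for universal sentences.

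## 1 Introduction

Many requirements on a system concern all of its executions at once. A service may have to answer at a moment that does not depend on the execution, or its outputs may have to be determined by its public inputs. Such requirements are *hyperproperties* [7]. When a system violates one, it matters how much of its behaviour must be given up to restore it. For a trace property and a Markov chain, the answer is the probability of the bad traces. For a hyperproperty no single trace need be bad, and one has to optimise over sets of traces.

**HyperLTL.** The standard logic for hyperproperties adds trace quantifiers to LTL [6]. Its model checking problem is decidable, and PSPACE-complete for universal sentences [10]. Bonakdarpour and Finkbeiner [4] studied the repair of a violation by deleting transitions, which is a search among finitely many subsystems.

**Team Semantics.** Krebs, Meier, Virtema and Zimmermann [13] proposed to keep the syntax of LTL and to evaluate it on sets of traces, called *teams*. In their synchronous semantics all traces share one clock, and a disjunction, or *splitjunction*, divides the team in two. They put model checking without splitjunctions in PSPACE and left the general problem open. As the obstacle they identified splitjunctions below a $\mathsf G$, which call for infinitely many splits of an uncountable team. They asked how complex such splits can be. They also asked for an upper bound matching their NEXPTIME-hardness result for dependence atoms, and about the effect of inclusion and independence atoms.

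Lück [16] then showed that with contradictory negation, model checking is equivalent to third-order arithmetic. Virtema et al. [22] proved undecidability for inclusion atoms combined with Boolean disjunction. They also gave EXPSPACE algorithms for the $k$-coherent and the left-flat fragments. The extended version [14] of [13] still lists the problem for the basic logic as open.

**Our Contribution.** We give an algorithm for the whole logic, at the price of an arbitrarily small tolerance. For a finite Markov chain $\mathcal M$, let $\mathrm{val}(\mathcal M,\varphi)$ be the supremum of the probabilities of its measurable subteams that satisfy $\varphi$. The semantics of $\varphi$ is unchanged. We prove the following.

1. *Splits are almost regular.* Every subteam satisfying $\varphi$ is contained, up to probability $\varepsilon$, in a regular team that satisfies $\varphi$ by means of regular splits (Theorem 6).
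2. *The value can be approximated.* Distinguishing $\mathrm{val}\ge\lambda+\varepsilon$ from $\mathrm{val}\le\lambda$ is NEXPTIME-complete, with or without dependence atoms and Boolean disjunction (Theorem 10). A nearly optimal subteam can be selected by inspecting an exponentially long prefix of each run in isolation.
3. *The tolerance is necessary.* Whether the value is 1 is undecidable, and so is exact model checking (Theorem 11).
4. *Downward closure is the boundary.* Adding finitely many first-order definable atoms preserves NEXPTIME-completeness if all are downward closed, and gives undecidability otherwise (Theorem 12).
5. *HyperLTL has no such algorithm*, even for universal sentences (Theorem 14).

The main difficulty is that infinitely many splits cannot be approximated one by one at a fixed precision, since their errors add up. We instead remove from a team every short pattern that is rare in it. With suitable thresholds for rarity, this operation is compatible with all connectives, so an error is incurred only once, at the root of the formula.

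The value is the analogue, for uncountable teams, of approximate dependence [20] and of the approximation operators that Durand et al. [9] defined on finite multiteams. Other hard questions about Markov chains also become decidable with a tolerance [1, 12]. Probabilistic hyperlogics such as [5] compare probabilities of given events, whereas we optimise over subteams. Our combinatorial tool adapts Razborov's use of sunflowers [18] and the sparsification of DNF formulas [11] to Markov measures.

## 2 Preliminaries

**Traces.** Let $\mathrm{AP}$ be a finite non-empty set of propositions, which is part of the input. A *trace* is an element of $(2^{\mathrm{AP}})^\omega$, and a *team* is a set of traces. We write $t[i,\infty)$ for the suffix of $t$ from position $i$, and $T[i,\infty)$ for the set of these suffixes with $t\in T$.

**Team Semantics for LTL.** Formulas are built from literals with $\land,\lor,\mathsf X,\mathsf U,\mathsf R$. We only use the synchronous semantics of [13]:

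- $T\models p$ if $p\in t(0)$ for all $t\in T$, and $T\models\neg p$ if $p\notin t(0)$ for all $t\in T$;
- $T\models\psi\land\chi$ if $T\models\psi$ and $T\models\chi$;
- $T\models\psi\lor\chi$ if $T=T_1\cup T_2$ for some $T_1\models\psi$ and $T_2\models\chi$;
- $T\models\mathsf X\psi$ if $T[1,\infty)\models\psi$;
- $T\models\psi\,\mathsf U\,\chi$ if, for some $k$, $T[k,\infty)\models\chi$ and $T[j,\infty)\models\psi$ for all $j<k$;
- $T\models\psi\,\mathsf R\,\chi$ if, for all $k$, $T[k,\infty)\models\chi$ or $T[j,\infty)\models\psi$ for some $j<k$.

The symbols $\top,\bot,\mathsf F,\mathsf G$ are the usual abbreviations. The logic $\mathrm{LTL}(\mathrm{dep},\sqcup)$ has two more constructs. The *Boolean disjunction* $\psi\sqcup\chi$ holds in $T$ if $T\models\psi$ or $T\models\chi$. The *dependence atom* $\mathrm{dep}(\bar p;\bar q)$ holds if any two first letters of traces of $T$ that agree on $\bar p$ also agree on $\bar q$.

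**Markov Chains.** A *Markov chain* $\mathcal M=(W,P,\eta,s_I)$ has a finite set $W$ of worlds, a rational stochastic matrix $P$, a labelling $\eta\colon W\to2^{\mathrm{AP}}$, and an initial world $s_I$. The positive entries of $P$ define a Kripke structure. Let $\Omega$ be its set of infinite paths from $s_I$, let $t(\pi)$ be the trace of $\pi$, and put $T(\mathcal M)=t(\Omega)$.

We write $\Pr$ for the usual measure on $\Omega$ and $\Pr^*$ for its outer measure. A team $S\subseteq T(\mathcal M)$ is *measurable* if $t^{-1}(S)$ is, and then $\Pr(S):=\Pr(t^{-1}(S))$. With $\sup\emptyset=0$, define
$$\mathrm{val}(\mathcal M,\varphi):=\sup\{\Pr(S)\mid S\subseteq T(\mathcal M)\text{ measurable},\ S\models\varphi\}.$$

> **Problem:** ApproximateTeamModelChecking (ATMC).
>
> **Input:** A Markov chain $\mathcal M$, an LTL formula $\varphi$, and rationals $\lambda$ and $0<\varepsilon\le1$. Numbers are in binary.
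>
> **Question:** Is $\mathrm{val}(\mathcal M,\varphi)\ge\lambda+\varepsilon$ (accept), or is $\mathrm{val}(\mathcal M,\varphi)\le\lambda$ (reject)?

This is a promise problem: in the remaining case either answer is allowed. We write $\mathrm{ATMC}(\mathrm{dep},\sqcup)$, and so on, for extensions of the logic. A quantity is *exponential* if it is at most $2^{p(\text{input size})}$ for a fixed polynomial $p$.

**Example 1.** Suppose that $p$ is false initially and is then decided by a fair coin at each step. Almost every trace satisfies $\mathsf{GF}p$ classically. Yet $\mathsf Fp$, $\mathsf Fp\lor\mathsf Fp$ and $\mathsf{GF}p$ have the values $1/2$, $3/4$ and $0$. If instead $p$ stays true after the first success, then $\mathsf Fp$ has value 1, although no subteam of probability 1 satisfies it.

## 3 Basic Properties

Formulas of $\mathrm{LTL}(\mathrm{dep},\sqcup)$ hold in the empty team and are *downward closed*, that is, preserved under subteams. Both facts follow by induction. Until Section 5, an *atom* is a literal or a dependence atom. Its truth depends only on the set of first letters of the team.

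It is convenient to work with paths. For $\Pi\subseteq\Omega$, write $(\Pi,i)\models\theta$ for $t(\Pi)[i,\infty)\models\theta$. By taking images and preimages, $(\Pi,i)\models\psi\lor\chi$ holds if and only if $\Pi=\Pi_1\cup\Pi_2$ with $(\Pi_1,i)\models\psi$ and $(\Pi_2,i)\models\chi$. All other connectives leave $\Pi$ unchanged.

We call $\Pi$ *finitely determined* if membership depends only on the prefix of some fixed length. If such a set is non-empty, then $t(\Pi)$ is the team of a finite Kripke structure, obtained by unfolding $\mathcal M$ to that length and pruning. In particular, $t(\Pi)$ is $\omega$-regular and measurable.

Let $n=|W|$, $h=n^3+1$, and $\gamma=\rho^h$, where $\rho$ is the least positive entry of $P$. A world is *recurrent* if it lies in a bottom strongly connected component. Let $L\le2^n$ be the least common multiple of the periods of these components. For recurrent $s$, let $C(s,j)$ be the cyclic class $j$ steps after the class of $s$. It depends only on $s$ and $j\bmod L$.

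**Lemma 2.** *Let $s$ be recurrent.*

1. *If $P^j(s,s')>0$, then $s'\in C(s,j)$ and $P^j(s,s')\ge\gamma$. If $j\ge h$, then $P^j(s,s')>0$ for all $s'\in C(s,j)$.*
2. *If $j,j'\ge kh$ and $j\equiv j'\pmod L$, then $P^j(s,\cdot)$ and $P^{j'}(s,\cdot)$ have total variation distance at most $e^{-\gamma k}$.*
3. *The probability that $\pi(kh)$ is not recurrent is at most $e^{-\gamma k}$.*

*Proof.* 1. Let $d$ be the period of $s$. The restriction of $P^d$ to the class of $s$ is primitive, so its $n^2$-th power is positive by Wielandt's bound (see [19]). Thus the worlds reachable in exactly $dn^2\le h$ steps form a whole class, and this persists at all later steps. The bound $\gamma$ is clear for $j\le h$. For $j>h$ it follows from $P^j=P^{j-h}P^h$.

2. The distributions $P^{j-kh}(s,\cdot)$ and $P^{j'-kh}(s,\cdot)$ are supported on the same class. Rows of $P^h$ indexed by one class share mass at least $\gamma$. So each application of $P^h$ contracts the distance by a factor $1-\gamma$.

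3. From every world, a recurrent world is reached within $h$ steps with probability at least $\gamma$. ∎

## 4 Classification of Approximate Model Checking

We begin with the lower bound. It uses Virtema's encoding of dependency quantifiers by a splitjunction of dependence atoms [21]. We simulate the atoms with $\mathsf U$ and amplify the gap with $\mathsf G$.

**Lemma 3.** *ATMC is NEXPTIME-hard, even when the value is promised to be 0 or 1.*

*Proof.* The following problem is NEXPTIME-complete [17]. Given are a propositional formula $\chi(\bar x,y_1,\dots,y_l)$ in negation normal form and subtuples $\bar x_1,\dots,\bar x_l$ of $\bar x$. The question is whether there are Boolean functions $f_1,\dots,f_l$ such that $\chi(\bar x,f_1(\bar x_1),\dots,f_l(\bar x_l))$ holds for all $\bar x$.

List the variables as $z_1,\dots,z_m$, with $\bar x$ first. The chain runs in rounds of length $2m+1$. A round starts with the letter $\{\#\}$. For $j=1,\dots,m$, it then draws $z_j$ by a fair coin and emits a block of two letters. The block is $\{c_j,v\}\{c_j\}$ if $z_j=0$, and $\{c_j\}\{c_j,v\}$ if $z_j=1$.

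For increasing sequences of indices, define
$$\begin{aligned}d(j)&:=\neg c_j\,\mathsf U\,\big(c_j\land(\neg v\,\mathsf U\,v)\big),\\ d(j,\bar k)&:=\neg c_j\,\mathsf U\,\Big(c_j\land\big((c_j\land(\neg v\lor d(\bar k)))\,\mathsf U\,\neg c_j\big)\Big).\end{aligned}$$
Evaluate these on a non-empty team at a position before block $j$ of a round. The outer until moves to the start of that block. The first formula then says that $z_j$ is constant. The second requires $d(\bar k)$ separately of the traces with $z_j=0$ and of those with $z_j=1$. By induction, $d(\dots)$ says that in the current round the last listed variable is a function of the others.

Let $d_i$ be this formula for $\bar x_i$ followed by $y_i$. Obtain $\chi'$ from $\chi$ by replacing $z_j$ with $\mathsf X^{2j}v$ and $\neg z_j$ with $\mathsf X^{2j-1}v$. Put $\Phi:=d_1\lor\dots\lor d_l\lor\chi'$ and $\varphi:=\mathsf G(\neg\#\lor\Phi)$.

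Suppose the functions $f_i$ exist. At the start of a round, give to $d_i$ the traces with $y_i\ne f_i(\bar x_i)$, and give the remaining traces to $\chi'$. This shows $T(\mathcal M)\models\varphi$.

Conversely, suppose that a team satisfies $\Phi$ at the start of a round in which it realises all assignments. On the part given to $d_i$ we have $y_i=g_i(\bar x_i)$ for some function $g_i$. Put $f_i=1-g_i$. A trace with $y_i=f_i(\bar x_i)$ for all $i$ must be given to $\chi'$, so the $f_i$ are a solution. Hence, if there is no solution, a team satisfying $\varphi$ omits an assignment in every round. The rounds are independent, so it has probability 0. ∎

### 4.1 Regular Splits

Fix $\mathcal M$, a formula $\varphi$ of $\mathrm{LTL}(\mathrm{dep},\sqcup)$, and $\varepsilon$. Let $w(\theta)$ be one plus the number of splitjunctions in $\theta$, so that $w(\psi\lor\chi)=w(\psi)+w(\chi)$. Put $w=w(\varphi)$. By Lemma 2 we can fix an exponential $N$ such that
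$$\Omega_N:=\{\pi\in\Omega\mid\pi(N)\text{ is recurrent}\}$$
has probability at least $1-\varepsilon/4$.

For a map $\alpha$ from times $z_0<\dots<z_k$ to worlds, let $[\alpha]$ be the set of paths extending it. Then
$$\Pr[\alpha]=P^{z_0}(s_I,\alpha(z_0))\prod_{l<k}P^{z_{l+1}-z_l}(\alpha(z_l),\alpha(z_{l+1})).\tag{1}$$

A *pattern* is the restriction of a path in $\Omega_N$ to a finite set of times containing $N$. Equivalently, $\alpha(N)$ is defined and recurrent, and all factors in (1) are positive. The *size* of a pattern is the number of its times other than $N$.

A *description* $\Delta$ is a finite set of patterns of size at most $w$. It *blocks* every pattern that extends one of its members, and it defines the finitely determined set
$$\langle\Delta\rangle:=\Omega_N\setminus\bigcup_{\alpha\in\Delta}[\alpha].$$

The next lemma compresses any set of patterns, possibly infinite, into a description. Put
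$$\kappa=(\gamma^2/n)^w,\qquad E(q)=n\cdot\big(n(N+2h(qw+w+1))\big)^w.$$

**Lemma 4.** *Let $q\ge1$ and let $\mathcal F$ be a set of patterns of size at most $w$. Some description $\Delta$ with $|\Delta|\le E(q)$ blocks all of $\mathcal F$ and has the following property. Each $\alpha\in\Delta$ has extensions $\beta_1,\dots,\beta_q\in\mathcal F$, not necessarily distinct, with*
$$\Pr\big([\alpha]\setminus([\beta_1]\cup\dots\cup[\beta_q])\big)\le e^{-\kappa q}.$$

*Proof.* If $\beta$ properly extends $\alpha$, call $\mathrm{dom}\,\beta\setminus\mathrm{dom}\,\alpha$ its *petal*. A *flower* over $\alpha$ is a set of proper extensions of $\alpha$ in $\mathcal F$ whose petals lie after $N$ and have distance at least $h$ from $\mathrm{dom}\,\alpha$ and from each other. Call $\alpha$ *final* if $\alpha\in\mathcal F$ or there is a flower over $\alpha$ with $q$ members.

We build a forest whose roots are the at most $n$ patterns of size 0. A node that is final or has size $w$ is a leaf. At any other node $\alpha$, choose a maximal flower, which has fewer than $q$ members. Let $Y_\alpha$ consist of the times below $N$ and the times at distance less than $h$ from $\mathrm{dom}\,\alpha$ or from a chosen petal. Then $|Y_\alpha|\le N+2h(qw+w+1)$. The children of $\alpha$ are the patterns that extend it by one new time from $Y_\alpha$.

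Let $\Delta$ be the set of final nodes. These are leaves, so $|\Delta|\le E(q)$. Every $\beta\in\mathcal F$ extends a root. If it extends a non-final node $\alpha$, it does so properly, and its petal meets $Y_\alpha$ by maximality of the flower. So $\beta$ extends a child of $\alpha$. Hence $\Delta$ blocks $\beta$.

It remains to prove the estimate. If $\alpha\in\mathcal F$, take $\beta_j=\alpha$ for all $j$. Otherwise let $\beta_1,\dots,\beta_q$ be a flower over $\alpha$, and let $Z$ be the union of their domains. Take a pattern $\xi\supseteq\alpha$ with domain $Z$, and obtain $\xi'$ by overwriting the $j$-th petal with the values of $\beta_j$.

At most $2w$ factors in (1) involve this petal, and each concerns two times $N\le z<z'$. If both times lie in the petal, the factor for $\xi'$ is positive because $\beta_j$ is a pattern. Otherwise $z'-z\ge h$, and the two worlds lie in $C(\alpha(N),z-N)$ and $C(\alpha(N),z'-N)$. So this factor is positive as well, by Lemma 2. By the same lemma, all these factors are at least $\gamma$. Thus $\Pr[\xi']\ge\gamma^{2w}\Pr[\xi]$.

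There are at most $n^w$ ways to fill the petal. Therefore, conditioned on any pattern that extends $\alpha$ and fixes the rest of $Z$, the event $[\beta_j]$ has probability at least $\kappa$. Such a pattern determines whether $[\beta_1],\dots,[\beta_{j-1}]$ occur. So, given $[\alpha]$, all $q$ events fail with probability at most $(1-\kappa)^q$. ∎

We now fix $q$ such that, with $\delta=e^{-\kappa q}$, $\Lambda=2(q+1)$ and $E=E(q)$,
$$E\Lambda^w\delta\le\varepsilon/4.\tag{2}$$
The number $1/\kappa$ is exponential, and $\log(E(q)\Lambda^w)$ is at most a polynomial in the input size times $1+\log q$. Hence an exponential $q$ suffices, and then $E$ is exponential too. A description is *small* if it has at most $E$ members.

For $1\le v\le w$, let $\delta_v=\Lambda^{v-1}\delta$. A pattern $\alpha$ is *$v$-rare in* $\Pi\subseteq\Omega$ if it has size at most $v$ and $\Pr^*([\alpha]\cap\Pi)\le\delta_v$. A $v$-rare pattern is also $v'$-rare for $v'\ge v$. Applying Lemma 4 to the $v$-rare patterns gives a small description $\Delta_v(\Pi)$ that blocks them all. By subadditivity,
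$$\text{each }\alpha\in\Delta_v(\Pi)\text{ has size at most }v\text{ and }\Pr\nolimits^*([\alpha]\cap\Pi)\le q\delta_v+\delta\le(q+1)\delta_v.\tag{3}$$

Next we define a relation $(\Delta,i)\vdash\theta$ for small descriptions $\Delta$ and subformulas $\theta$ of $\varphi$.

- For an atom $\theta$, it holds if the set of letters $\eta(\alpha(i))$ satisfies $\theta$, where $\alpha$ ranges over the patterns with domain $\{N,i\}$ that $\Delta$ does not block.
- For $\theta=\psi\lor\chi$, it holds if there are small $\Delta_1,\Delta_2$ such that $(\Delta_1,i)\vdash\psi$, $(\Delta_2,i)\vdash\chi$, and $\Delta$ blocks every pattern of the form $\alpha_1\cup\alpha_2$ with $\alpha_1\in\Delta_1$ and $\alpha_2\in\Delta_2$.
- For $\land,\sqcup,\mathsf X,\mathsf U,\mathsf R$, the clauses are those of $(\Pi,i)\models\theta$, with $\Delta$ in place of $\Pi$.

We call the condition on letters in the first clause and the blocking condition in the second the *side conditions*.

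**Lemma 5.** *Let $\Delta$ be small.*

1. *If $(\Delta,i)\vdash\theta$ and $\Pi\subseteq\langle\Delta\rangle$ is finitely determined, then $(\Pi,i)\models\theta$, even if only splits into finitely determined sets are allowed.*
2. *Let $\Pi\subseteq\Omega$ be arbitrary. If $(\Pi,i)\models\theta$ and $\Delta$ blocks all patterns that are $w(\theta)$-rare in $\Pi$, then $(\Delta,i)\vdash\theta$.*

*Proof.* Both claims are proved by induction on $\theta$. The clauses for $\land,\sqcup,\mathsf X,\mathsf U,\mathsf R$ are monotone and change neither $\Pi$ nor $\Delta$. Also, $w$ does not increase when passing to subformulas. So these cases follow directly from the induction hypothesis.

1. For an atom, note that the restriction of any $\pi\in\langle\Delta\rangle$ to $\{N,i\}$ is not blocked, and use downward closure.

For a splitjunction, a path in $\Omega_N$ outside both $\langle\Delta_1\rangle$ and $\langle\Delta_2\rangle$ extends a pattern $\alpha_1\cup\alpha_2$, which $\Delta$ blocks. Hence $\Pi$ is the union of the finitely determined sets $\Pi\cap\langle\Delta_1\rangle$ and $\Pi\cap\langle\Delta_2\rangle$. The induction hypothesis applies to both.

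2. For an atom, an unblocked pattern with domain $\{N,i\}$ is not 1-rare, so some path of $\Pi$ extends it. Its letter at time $i$ thus occurs in $\Pi$ at time $i$, and downward closure applies.

For $\theta=\psi\lor\chi$, take a witnessing split $\Pi=\Pi_1\cup\Pi_2$. Put $\Delta_1=\Delta_{w(\psi)}(\Pi_1)$ and $\Delta_2=\Delta_{w(\chi)}(\Pi_2)$. By induction, $(\Delta_1,i)\vdash\psi$ and $(\Delta_2,i)\vdash\chi$. Let $\alpha=\alpha_1\cup\alpha_2$ be a pattern with $\alpha_1\in\Delta_1$ and $\alpha_2\in\Delta_2$. By (3), its size is at most $w(\theta)$, and
$$\Pr\nolimits^*([\alpha]\cap\Pi)\le\Pr\nolimits^*([\alpha_1]\cap\Pi_1)+\Pr\nolimits^*([\alpha_2]\cap\Pi_2)\le2(q+1)\delta_{w(\theta)-1}=\delta_{w(\theta)}.$$
So $\alpha$ is $w(\theta)$-rare in $\Pi$, and $\Delta$ blocks it. ∎

**Theorem 6.** *Let $\mathcal M$ be a Markov chain, $\varphi\in\mathrm{LTL}(\mathrm{dep},\sqcup)$ and $0<\varepsilon\le1$. For every $S\subseteq T(\mathcal M)$ with $S\models\varphi$, measurable or not, there is a finitely determined $\Pi'\subseteq\Omega$ such that*
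$$\Pr\nolimits^*(t^{-1}(S)\setminus\Pi')\le\varepsilon/2$$
*and $(\Pi',0)\models\varphi$ by means of finitely determined splits only. One can take $\Pi'=\langle\Delta\rangle$ for a small $\Delta$ with $(\Delta,0)\vdash\varphi$.*

*Proof.* Let $\Pi=t^{-1}(S)$ and $\Delta=\Delta_w(\Pi)$. Lemma 5 gives $(\Delta,0)\vdash\varphi$ and the claim about satisfaction. By (3) and (2),
$$\Pr\nolimits^*(\Pi\setminus\langle\Delta\rangle)\le\varepsilon/4+E(q+1)\delta_w\le\varepsilon/2.\qquad∎$$

### 4.2 Model Checking

A small description mentions at most $m:=Ew$ times besides $N$, but these may be arbitrarily large. We bound them by a back-and-forth argument.

Let $Z,Z'$ be finite sets of times containing $[0,N]$, and let $g\ge h$. A *$g$-match* is an increasing bijection $f\colon Z\to Z'$ such that corresponding gaps between consecutive elements are either equal, or both at least $g$ and congruent modulo $L$. Since $h\ge2$, a match fixes $[0,N]$ and preserves the successor relation in both directions. We write $f\alpha=\alpha\circ f^{-1}$, and similarly $f\Delta$.

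**Lemma 7.**

1. *A match maps the patterns with times in $Z$ bijectively to those with times in $Z'$. It preserves the truth value of every side condition whose times lie in $Z$.*
2. *For any set of at most $m$ further times, an $(m+1)(g+L)$-match extends to a $g$-match defined on them. The new images can be chosen to be at most $\max Z'+m(g+L)$.*

*Proof.* 1. Only factors of (1) between times from $N$ on can change. When one does, both exponents are at least $h$ and congruent modulo $L$. By Lemma 2, positive factors remain positive. The same holds for $f^{-1}$. The side conditions refer only to patterns, their letters, and inclusions between them.

2. To *shorten* a length of at least $g$ means to replace it by the number in $[g,g+L)$ congruent to it modulo $L$. Smaller lengths are left alone.

Inside a gap whose length is unchanged, translate the new times. Any other gap is cut into at most $m+1$ pieces, the longest of which has length at least $g+L$. Shorten the other pieces, and give the rest of the image gap to the longest one. This rest is at least $g+L$ and has the correct residue. Beyond $\max Z$, shorten all new gaps. ∎

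**Lemma 8.** *There is an exponential $H$ with the following properties.*

1. *Let $V$ be the maximum of $\Pr\langle\Delta\rangle$ over the small $\Delta$ with times in $[0,H]$ and $(\Delta,0)\vdash\varphi$. Then $\mathrm{val}(\mathcal M,\varphi)-3\varepsilon/4\le V\le\mathrm{val}(\mathcal M,\varphi)$.*
2. *For small $\Delta$ with times in $[0,H]$, the statement $(\Delta,0)\vdash\varphi$ can be verified in nondeterministic exponential time.*

*Proof.* Unfold the definition of $(\Delta,0)\vdash\varphi$. The result is a statement of size linear in the length $|\varphi|$, with at most $r:=2|\varphi|$ quantifiers. It is built from side conditions and from order and successor comparisons, using conjunction, disjunction, quantifiers over times, and *existential* quantifiers over small descriptions.

Put $g_0=h$ and $g_{k+1}=(m+1)(g_k+L)$. Then $g_r$ is exponential. We claim that a substatement of quantifier depth at most $k$ keeps its truth value under every $g_k$-match defined on all times of its parameters. For $k=0$ this is Lemma 7(1). Each quantified object mentions at most $m$ new times. So Lemma 7(2), applied to the match or to its inverse, gives the induction step.

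For the first property, choose an exponential $k$ with $me^{-\gamma k}\le\varepsilon/4$. Put $g=\max(g_r,kh)$ and $H=N+m(g+L)$. Given a measurable $S\models\varphi$, take $\Delta$ from Theorem 6. Let $Z$ consist of $[0,N]$ and the times of $\Delta$. Shortening all gaps yields a $g$-match $f$ from $Z$ into $[0,H]$, and $(f\Delta,0)\vdash\varphi$ by the claim.

The sequences $(\pi(z))_{z\in Z}$ and $(\pi(f(z)))_{z\in Z}$ are Markov. Their transition matrices differ in at most $m$ steps, none of which starts before time $N$. On $\Omega_N$, each such step contributes at most $e^{-\gamma k}$ to the total variation distance, by Lemma 2. Therefore
$$\Pr\langle f\Delta\rangle\ge\Pr\langle\Delta\rangle-\varepsilon/4\ge\Pr(S)-3\varepsilon/4.$$
The upper bound on $V$ follows from Lemma 5(1).

For the second property, consider a quantified substatement whose parameters have times in $[0,b]$, where $b\ge N$. Extend the identity on $[0,b]$ by Lemma 7(2). By the claim, every value of the quantified variable is equivalent to one with times in $[0,b+g_r]$. Hence the quantifiers at nesting level $l$ may be restricted to $[0,H+lg_r]$.

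Evaluate the restricted statement by guessing at existential quantifiers and disjunctions, and by trying all cases at universal quantifiers and conjunctions. Universal quantifiers range only over times, so the evaluation tree has exponential branching and linear depth. It thus has exponential size. Each guess has exponential length, and each side condition is checked in exponential time using (1). ∎

It remains to estimate $\Pr\langle\Delta\rangle$ without enumerating the doubly exponentially many paths of length $H$. We use the following result ([15]; see also [11, Theorem 1.6]). For a DNF formula with at most $s$ terms and $s$ variables, the fraction of satisfying assignments can be approximated within an additive error $\zeta$ deterministically in time $2^{(\log(s/\zeta))^{O(1)}}$.

**Lemma 9.** *For a small $\Delta$ with times in $[0,H]$, one can compute $\Pr\langle\Delta\rangle$ within $\varepsilon/10$ in deterministic exponential time.*

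*Proof.* Let $a=\lceil\log_2H\rceil$. Sample a path up to time $2^a$ by bisection. First draw $\pi(2^a)$. Then recursively draw the world at the midpoint of each dyadic interval, conditioned on the worlds at its endpoints. By the Markov property this gives the correct law. The conditional distributions can be computed exactly in exponential time from powers of $P$.

Implement each of the $2^a$ draws with its own block of $b$ fair bits, by rounding the distribution without enlarging its support. The total error is at most $2^an2^{-b}$, which is below $\varepsilon/20$ for a polynomial $b$.

The world at any one time depends on at most $a+1$ blocks. So each event $[\alpha]$ with $\alpha\in\Delta$, and also the complement of $\Omega_N$, depends on at most $(w+1)(a+1)b$ bits. Writing out truth tables gives a DNF formula of exponential size for the complement of $\langle\Delta\rangle$. Apply the cited algorithm with $\zeta=\varepsilon/20$. ∎

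We can now combine the lower and upper bounds.

**Theorem 10.** *ATMC and $\mathrm{ATMC}(\mathrm{dep},\sqcup)$ are NEXPTIME-complete. Moreover, in exponential space one can compute $\mathrm{val}(\mathcal M,\varphi)$ within $\varepsilon$, together with a description $\Delta$ whose times are exponential and for which $t(\langle\Delta\rangle)\models\varphi$ and $\Pr\langle\Delta\rangle\ge\mathrm{val}(\mathcal M,\varphi)-\varepsilon$.*

*Proof.* Hardness is Lemma 3. For membership, guess a small $\Delta$ with times in $[0,H]$ and verify $(\Delta,0)\vdash\varphi$. Accept if the estimate from Lemma 9 exceeds $\lambda+\varepsilon/10$. If the value is at most $\lambda$, no run accepts. If it is at least $\lambda+\varepsilon$, then $V\ge\lambda+\varepsilon/4$, so some run accepts.

For the second claim, go through all runs and keep a verified $\Delta$ with the largest estimate. That estimate is within $\varepsilon/10$ of $V$, and $\Pr\langle\Delta\rangle\ge V-\varepsilon/5$. ∎

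The next theorem shows that the tolerance cannot be dropped.

**Theorem 11.** *For a fixed LTL formula $\varphi$, deciding whether $\mathrm{val}(\mathcal M,\varphi)=1$ is $\Pi^0_1$-complete, and deciding whether $T(\mathcal M)\models\varphi$ is $\Pi^0_1$-hard.*

*Proof.* Membership follows from Theorem 10. For hardness, we use that it is $\Pi^0_1$-hard to decide whether a set of Wang tiles $\{1,\dots,k\}$, with $k\ge2$, tiles $\mathbb N^2$ [3].

A *conflict* is a triple $e=(d,c,c')$ with $d=(d_1,d_2)\in\{(0,0),(1,0),(0,1)\}$ such that the tiling rules forbid tile $c$ at a cell together with tile $c'$ at offset $d$. For $d=(0,0)$ this means $c\ne c'$. We also use conflicts as propositions. For $i\ge1$ and $j\ge i+2$, the *test trace* $t_{i,j,e}$ carries exactly the following:

- $a$ at time $i$, both $b$ and $e$ at time $j$, and $o$ at the times $j+l$ with $1\le l\le k$ and $l\ne c$;
- $a'$ at time $i+d_1$, $b'$ at time $j+d_2$, and $o'$ at the times $j+d_2+l$ with $1\le l\le k$ and $l\ne c'$.

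The chain $\mathcal M$ picks $e$ at random, waits for zero or more steps, and emits the letters at $i$ and $i+1$. It then waits again, emits the remaining non-empty letters, and enters a sink. Each test trace has positive probability. The only other traces wait forever, and they contain none of $b,b',e$.

Put $A:=\mathsf G(\neg a\lor\mathsf G(\neg b\lor\mathsf Fo))$, let $A'$ be its primed copy, and let $\varphi:=A\lor A'$. A set of test traces with the same $(i,j)$ satisfies $\mathsf Fo$ at time $j$ if and only if some tile is the component $c$ of none of them. The same holds for the primed propositions and $c'$. Hence $S\models\varphi$ if and only if there are $f,f'\colon\mathbb N^2\to\{1,\dots,k\}$ such that no $t_{i,j,(d,c,c')}\in S$ has both $f(i,j)=c$ and $f'((i,j)+d)=c'$.

If a tiling exists, take it for both $f$ and $f'$. Then $T(\mathcal M)\models\varphi$.

Otherwise, by compactness, some finite square $Q\subseteq\{(i,j)\mid i\ge1,\ j\ge i+2\}$ cannot be tiled. Suppose that $S\models\varphi$ contains all $t_{i,j,e}$ with $(i,j)\in Q$. The conflicts with $d=(0,0)$ force $f=f'$ on $Q$, and the others make $f$ a tiling of $Q$, a contradiction. So every satisfying team omits one of finitely many traces of positive probability, and the value is below 1. ∎

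## 5 Extensions

Following [13], a *first-order definable generalised atom* $D$ is given by a first-order sentence with equality over unary predicates $A_p$. It is evaluated in the structure whose universe is the team, possibly empty, and in which $A_p$ contains the traces with $p\in t(0)$. We exclude the atom that holds in no team.

The *colour* of a trace is the restriction of its first letter to the propositions of $D$. The *count vector* of a team records the number of its traces of each colour. If $D$ has quantifier rank $k$, its truth depends only on the count vector with entries truncated at $k$.

**Theorem 12.** *Let $\mathcal D$ be a finite set of first-order definable generalised atoms. If all of them are downward closed, then $\mathrm{ATMC}(\mathcal D)$ is NEXPTIME-complete. Otherwise it is undecidable, even for fixed $\lambda$ and $\varepsilon$.*

*Proof.* Let $D$ be downward closed and of rank $k$. The formula $\mathsf G\,\mathrm{dep}(;\mathrm{AP})$ says that the team has at most one trace. Take the splitjunction of $j$ copies of it and of a propositional formula excluding colour $x$. This says that at most $j$ traces have colour $x$.

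For each truncated vector $\nu$ satisfying $D$, form the conjunction of the statements "at most $\nu(x)$ traces have colour $x$" over all $x$ with $\nu(x)<k$. By downward closure, $D$ is equivalent to the Boolean disjunction of these conjunctions. For fixed $\mathcal D$ this translation is polynomial, so Theorem 10 applies.

Now let $D\in\mathcal D$ not be downward closed. Truncate the count vectors of a counterexample and remove one trace at a time. This gives a finite vector $\nu$ and a colour $x$ such that $\nu$ falsifies $D$, while one more trace of colour $x$ makes $D$ true. Let $l$ be the sum of the entries of $\nu$.

We modify the chain from Theorem 11, whose propositions we take to be different from those of $D$. Give $t_{i,j,e}$ colour $x$ at time $j$. Add $l$ absorbing worlds, coloured according to $\nu$ and distinguished by fresh propositions. Label each of them also with $a$, with all conflicts, and with a fresh $z$. The initial world enters each new world with probability $1/(l+1)$, and otherwise behaves as before. Call the $l$ new traces *anchors*.

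Write $p\Rightarrow\psi$ for $\neg p\lor(p\land\psi)$. It holds exactly when the subteam of all traces starting with $p$ satisfies $\psi$. Consider
$$\mathsf X\Big((z\lor A\lor A')\land\mathsf G\big(a\Rightarrow\mathsf{XXG}\textstyle\bigwedge_e(e\Rightarrow D)\big)\Big).$$
Let $S$ contain all anchors. For every $i\ge1$, $j\ge i+2$ and $e$, the second conjunct evaluates $D$ at time $j$ on the anchors together with $S\cap\{t_{i,j,e}\}$. So this conjunct holds if and only if $S$ contains every test trace.

If a tiling exists, the whole team therefore satisfies the formula. If none exists, the first conjunct fails on every team containing all test traces, so no satisfying team contains all anchors. The value is thus 1 in the first case and at most $1-1/(l+1)$ in the second. ∎

In particular, inclusion atoms and independence atoms each make approximation impossible. So does contradictory negation, since ${\sim}\bot$ defines non-emptiness.

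Virtema et al. [22] also allow atoms to have LTL formulas as arguments, evaluated classically on each trace. This includes the *flattening* of $\psi$, which says that every trace satisfies $\psi$. They decide exact model checking for the left-flat fragment of the logic with flattening and $\sqcup$. Approximation is possible for all of this logic.

**Theorem 13.** *The value can be computed within any given $\varepsilon>0$ for $\mathrm{LTL}(\mathrm{dep},\sqcup)$ extended by flattenings of LTL formulas and by dependence atoms with LTL arguments.*

*Proof.* We use the refinement of Courcoubetis and Yannakakis [8]. The *type* $\tau(\pi)$ is the set of subformulas of the arguments that hold classically on $t(\pi)$. By the expansion laws of LTL, $\tau(\pi)=B(\pi(0),\tau(\pi[1,\infty)))$ for a computable function $B$. The probability $u(s,\tau)$ that a path from $s$ has type $\tau$ is a computable rational [8].

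Let $\mathcal M'$ have the worlds $(s,\tau)$ with $u(s,\tau)>0$, labelled by $\eta(s)$ and by fresh propositions for the members of $\tau$. If $\tau=B(s,\tau')$, it moves from $(s,\tau)$ to $(s',\tau')$ with probability $P(s,s')u(s',\tau')/u(s,\tau)$. A new initial world moves to $(s_I,\tau)$ with probability $u(s_I,\tau)$.

The products of these probabilities telescope. So, after its first step, a path of $\mathcal M'$ has the law of the annotated path $(\pi(i),\tau(\pi[i,\infty)))_{i\ge0}$. Hence annotating traces and erasing annotations are mutually inverse, measure-preserving maps outside null sets. By downward closure, removing null sets does not affect values. Thus $\mathrm{val}(\mathcal M,\varphi)=\mathrm{val}(\mathcal M',\mathsf X\varphi')$, where $\varphi'$ uses the fresh propositions in place of the arguments and flattenings. Apply Theorem 10. ∎

## 6 Approximation under Team Semantics vs. HyperLTL

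A *universal* HyperLTL sentence has the form $\forall\pi_1\dots\forall\pi_l.\,\psi$, where $\psi$ is an LTL formula over indexed propositions $p_{\pi_i}$. A team satisfies it if every $l$-tuple of its traces, read in parallel, satisfies $\psi$ classically. We define its value as before.

Exact model checking for these sentences is in PSPACE [10], but their values cannot be approximated. The proof uses the local decoding of quadratic functions known from probabilistically checkable proofs [2].

**Theorem 14.** *The analogue of ATMC for universal HyperLTL sentences is undecidable.*

*Proof.* Take a deterministic Turing machine started on a blank one-way infinite tape. We may assume that on halting it erases its tape and removes its head. Encode cell contents, including the state if the head is present, by vectors in $\mathbb F_2^k$, with 0 for a blank cell.

Let $d(i,j)$ be the content of cell $i$ at step $j$, and put $d(-1,j)=0$. A fixed rule determines $d(i,j+1)$ from $d(i-1,j)$, $d(i,j)$ and $d(i+1,j)$. If the machine halts, $d$ has finite support. Otherwise, for every $j$ some $d(i,j)$ is non-zero.

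The Markov chain emits a uniformly random $c\in\mathbb F_2^k$ and then two independent streams $x,y$ of fair bits. We identify its traces with triples $(c,x,y)$. Write $x^i$ for $x$ with bit $i$ flipped. An *$(i,j)$-square* in a team consists of four of its traces with streams
$$(x,y),\quad(x^i,y),\quad(x,y^j),\quad(x^i,y^j).$$
Its *sum* is the sum of their components $c$. Our sentence states:

1. Traces with the same streams have the same $c$.
2. Every $(i,0)$-square has sum $d(i,0)$.
3. The sums of any four squares at $(i-1,j)$, $(i,j)$, $(i+1,j)$ and $(i,j+1)$ obey the rule. For $i=0$, the first square is omitted and its sum is taken to be 0.

LTL can express that two streams are equal or differ exactly once. It can also express that a position of difference is the first position of the stream, and that two such positions are equal or adjacent. So sixteen universal quantifiers suffice.

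If the machine halts, take all traces with $c=\sum_{i,j}x(i)y(j)d(i,j)$. Every $(i,j)$-square in this team has sum $d(i,j)$. The team satisfies the sentence and has probability $2^{-k}$.

Conversely, let a measurable $S$ satisfy the sentence, with $\Pr(S)>\frac34\cdot2^{-k}$. The sets $S_c=\{(x,y)\mid(c,x,y)\in S\}$ are disjoint, and their union has measure greater than $3/4$. Flipping bits preserves measure, so $S$ contains an $(i,j)$-square for all $i,j$. By induction on $j$, every such square has sum $d(i,j)$.

Each $S_c$ can be approximated in measure by sets that depend on finitely many bits. So, for large $j$, the set $Y$ of pairs $(x,y)$ that lie in the same $S_c$ as $(x,y^j)$ has measure greater than $1/2$. For every $i$, the set $Y$ then contains some $(x,y)$ together with $(x^i,y)$. This gives an $(i,j)$-square with sum 0. Thus $d(i,j)=0$ for all $i$, and the machine halts.

Hence the value is at least $2^{-k}$ if the machine halts, and at most $\frac34\cdot2^{-k}$ otherwise. ∎

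## 7 Conclusion

On finite Markov chains, unrestricted splitjunctions can be handled with regular teams once an arbitrarily small probability may be neglected. This makes approximate model checking NEXPTIME-complete, although the exact problem is undecidable. For universal HyperLTL it is the exact problem that is decidable and the approximate one that is not. Several questions remain.

1. What is the complexity of ATMC when both the formula and the tolerance are fixed?
2. The refinement in Theorem 13 is exponential. Does the NEXPTIME bound still hold for atoms with LTL arguments?
3. Can the value be approximated for Markov decision processes, where a scheduler is optimised together with the subteam?
4. Theorem 14 uses sixteen trace quantifiers. Does it hold with two?
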